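# The Accuracy of Iterative Closest Point on Dense Noisy Scans

Claude

*Autonomous unpublished manuscript*

### Averaged single-pair updates beat exact minimization under equal Gaussian noise

**Abstract** Iterative Closest Point (ICP) is the usual tool for registering point clouds, but little is known about how its error decreases with the number of points. We study point-to-point ICP on two independent Poisson scans of about $n$ points each. The scans come from a compact 3D shape without symmetry and carry isotropic Gaussian noise of the same fixed variance. All rates hold up to factors $n^{o(1)}$, and the iterations start in a fixed small neighbourhood of the true transformation. We prove that the exact minimizer of the ICP energy over a compact search region has error $n^{-2/9}$. Standard ICP uses $n^{5/3}$ pairings and has error $n^{-1/6}$ for the worst start. Continuous ICP, which updates the estimate from one pair at a time, reaches that accuracy with $n$ pairings when its step is suitably chosen and its iterates are averaged. With $n^{6/5}$ pairings its error is at most $n^{-4/15}$, which is polynomially smaller than that of the global optimum.

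**Keywords** Iterative Closest Point · Image registration · Rates of convergence · Stochastic approximation

## 1 Introduction

Two scans of a rigid object are commonly aligned by reducing the sum of squared distances from the points of one scan to their closest points in the other. Standard ICP [2] does so by pairing all the points, fitting a transformation in closed form [12], and repeating. Its local convergence [20] and its worst-case and smoothed running times [1] have been studied, and branch and bound can find the global minimum of the same energy [22].

The statistical error of the result is less well understood. Closed-form covariance formulas [5] suggest an error of order $n^{-1/2}$. Bonnabel, Barczyk and Goulette [3] showed that these formulas fail for point-to-point ICP, because they ignore the rematching of points. Experiments indicate that the output depends strongly on the initial estimate [4] and improves little as points are added [7]. To our knowledge, the correct rate has not been identified.

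Hersch, Billard and Bergmann [11] replaced the closed-form fit by a gradient step on one random pair, and called the method *continuous ICP*. In their simulations it needed fewer pairings than standard ICP and was more precise, and its gain in success rate grew with the noise. Their analysis covers only known correspondences. A mini-batch version was later reported to be faster than standard ICP and about as accurate [17]. Equal accuracy is what one would expect, since both methods work on the same energy.

In this paper we prove that the single-pair scheme can be both faster and more accurate, by powers of $n$. The setting is that of two independent Poisson scans of an asymmetric compact shape, with equal and fixed Gaussian noise. Table 1 summarizes the results. The lower bounds come from the roughness of the energy: with probability tending to one, the true transformation is surrounded by a closed surface of lower energy. Exact minimization and standard ICP are both misled by this roughness, while continuous ICP averages over it.

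| method | error | pairings |
|---|---|---|
| standard ICP | $n^{-1/6}$ for the worst start (sharp) | $n^{5/3}$ from a fixed start (sharp) |
| exact minimization | $n^{-2/9}$ (sharp) | unrestricted |
| averaged continuous ICP | at most $n^{-1/6}$ | $n$ |
| averaged continuous ICP | at most $n^{-4/15}$ | $n^{6/5}$ |

**Table 1** Rates in the model of Section 2.1, up to factors $n^{o(1)}$. Iterations start in a fixed neighbourhood of the truth, and continuous ICP uses the step $n^{-4/15}$.

Several ideas used here have precedents. Our limit of the energy is a functional known from random quantization [10] and nearest neighbour divergence estimation [18]. Slow rates caused by a rough criterion are the subject of cube-root asymptotics [15]. In such problems, Jun, Pinkse and Wan [14] showed that the mean of a Gibbs distribution can beat the exact optimizer, which is the closest earlier result in spirit. Added noise is known to remove shallow empirical minima [23], and averaged stochastic gradients are well understood for smooth convex objectives [8,19]. These results do not cover ICP. Its terms are dependent, its curvature per point vanishes as $n$ grows, and the single-pair iteration has no explicit stationary law.

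Section 2 introduces the model and treats exact minimization. Sections 3 and 4 treat standard and continuous ICP. The proofs are collected in the appendices.

## 2 Closest Point Estimation from Noisy Scans

### 2.1 Model

The shape is a compactly supported probability measure $\mu$ on $\mathbb R^3$, for instance the normalized area of a surface. We assume that the identity is the only element of $SE(3)$ preserving $\mu$. Fix $\sigma>0$ and let $p$ be the density of $\mu*N(0,\sigma^2I)$.

The first scan $X$ is a Poisson process of intensity $np$. That is, a Poisson number of points with mean $n$ is drawn from the shape, and each is perturbed by noise. The second scan $Y$ is the image of an independent copy of $X$ under an unknown $T^*\in SE(3)$. We let $n\to\infty$.

### 2.2 Parametrization

Let $\theta\mapsto T_\theta$, $\theta\in\mathbb R^6$, be a fixed smooth chart of $SE(3)$ around $T^*$. The translation and Rodrigues vectors used in [11] form such a chart if the angle of $T^*$ is less than $\pi$. Using two learning steps with a fixed ratio amounts to a linear change of chart.

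A change of frame, unit and origin lets us assume that $T^*=T_0=\mathrm{id}$ and $\sigma=1$. The error of an estimate $\theta$ is then $|\theta|$. Positive constants $c,C$ never depend on $n$.

### 2.3 Estimation

Let $y(z)$ be the point of $Y$ closest to $z$, with ties broken lexicographically. One evaluation of $y$ is a *pairing*. The ICP energy is

$$E(T)=\frac12\sum_{x\in X}|Tx-y(Tx)|^2,$$

and we write $E(\theta)$ for $E(T_\theta)$. Fix a compact set $\mathcal K\subset SE(3)$ containing a neighbourhood of the true transformation, and put

$$F(T)=c_0\int p(x)\,p(Tx)^{-2/3}\,dx,\qquad c_0=\int_0^\infty u\exp(-4\pi u^3/3)\,du .$$

**Proposition 1** *The function $n^{-1/3}E$ converges to $F$ in probability, uniformly on $\mathcal K$. The function $F$ is smooth, its only minimizer is the true transformation, and its Hessian $H$ at $\theta=0$ is positive definite.*

Appendix A proves this together with bounds on the fluctuations.

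### 2.4 Accuracy

**Theorem 1** *In the model of Section 2.1, let $\varepsilon>0$. With probability tending to one, every minimizer of $E$ over $\mathcal K$ has the form $T_{\hat\theta}$ with*

$$n^{-2/9-\varepsilon}\le|\hat\theta|\le n^{-2/9+\varepsilon}.$$

Informally, a displacement $s$ raises the mean energy by about $n^{1/3}s^2$. The fringe of the cloud contains about $s^{-3}$ points whose neighbours are at distance $s$. Rematching them changes the energy by a random amount of order $s^{-3/2}s^2=\sqrt s$. The two effects balance at $s=n^{-2/9}$.

The lower bound rests on the existence of barriers. Put $L=\sqrt{\log n}$ and $\varrho(T,T')=\max_{|x|\le L}|Tx-T'x|$. Near the identity,

$$c|\theta-\theta'|\le\varrho(T_\theta,T_{\theta'})\le CL|\theta-\theta'|. \tag{1}$$

**Proposition 2** *Let $2/9<a<1/3$ and $b>1/3-a/2$. Let $T^\circ=T_{\theta^\circ}$ be deterministic with $|\theta^\circ|\le n^{-b}$, and fix a sign $\pm$. With probability tending to one, there is $s\in[n^{-a},n^{-a}\log n]$ such that*

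$$\pm\big(E(T)-E(T^\circ)\big)\ge\sqrt s\quad\text{whenever }\varrho(T,T^\circ)=s. \tag{2}$$

Both statements are established in Appendix B.

## 3 Standard ICP

### 3.1 Description

Starting from $\theta_0$, standard ICP repeats two steps.

1. Pair every $x\in X$ with $y(T_{\theta_k}x)$.
2. Let $T_{\theta_{k+1}}$ minimize $\sum_{x\in X}|Tx-y(T_{\theta_k}x)|^2$ over $SE(3)$.

An iteration uses about $n$ pairings and never increases $E$.

### 3.2 Results

**Theorem 2** *In the model of Section 2.1 there are $\delta,c,C>0$ with the following property. Let $\varepsilon>0$, and let $\theta_0$ be deterministic, possibly depending on $n$, with $|\theta_0|\le\delta$. With probability tending to one, the following hold for all $k\ge0$.*

*(a) The error satisfies*

$$c\exp(-Ckn^{-2/3})|\theta_0|-n^{-1/6+\varepsilon}\le|\theta_k|\le C\exp(-ckn^{-2/3})|\theta_0|+n^{-1/6+\varepsilon}.$$

*(b) If $|\theta_0|\le n^{-1/6-\varepsilon}$, then $|\theta_k-\theta_0|\le n^{-1/3+\varepsilon}$.*

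*(c) If $|\theta_0|\ge n^{-2/9}$, then $|\theta_k|\ge n^{-2/9-\varepsilon}$.*

See Appendix C for the proof.

### 3.3 Discussion

By (a), reducing a fixed initial error by a large constant factor takes at least $cn^{2/3}$ iterations, hence $cn^{5/3}$ pairings. A further factor $\log n$ suffices to reach the error $n^{-1/6+\varepsilon}$. By (b), the exponent $1/6$ cannot be improved uniformly over starts, since a slightly better initial estimate is returned almost unchanged. By (c), no start at distance between $n^{-2/9}$ and $\delta$ gives a better exponent than exact minimization, whatever the stopping rule.

## 4 Continuous ICP

### 4.1 Description

Let $J_\theta(x)=\partial T_\theta x/\partial\theta$, a $3\times6$ matrix. With a constant step $\eta$, the algorithm of [11] repeats two steps.

1. Draw $x_j$ uniformly from $X$, independently of earlier draws.
2. Set $\theta_{j+1}=\theta_j-\eta\,J_{\theta_j}(x_j)^{T}\big(T_{\theta_j}x_j-y(T_{\theta_j}x_j)\big)$.

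In [11], recent iterates are stored in order to detect stationarity. We return their average,

$$\bar\theta_k=\frac1k\sum_{j=k}^{2k-1}\theta_j ,$$

which costs at most $2k$ pairings.

### 4.2 Results

**Theorem 3** *In the model of Section 2.1 there is $\delta>0$ with the following property. Let $\eta\asymp n^{-\beta}$ with $0<\beta\le1/3$, and let $n^{2/3+\beta}\log^2n\le k\le n^{10}$. Let $|\theta_0|\le\delta$, where $\theta_0$ may depend on the scans. For all $\varepsilon,A>0$, with probability $1-O(n^{-A})$,*

$$|\bar\theta_k|\le n^\varepsilon\big(\eta+n^{-1/3}\eta^{-1/4}+n^{1/3}k^{-1/2}\big).$$

*In particular, for $\eta=n^{-4/15}$ the error is at most $n^{-1/6+\varepsilon}$ when $k=n$, and at most $n^{-4/15+\varepsilon}$ when $k=\lceil n^{6/5}\rceil$.*

Appendix D contains the proof.

### 4.3 Discussion

With the pairings of two standard iterations, continuous ICP matches the best guarantee that standard ICP can give uniformly over starts. Since $4/15>2/9$, a longer run is more accurate than every global minimizer of $E$. It is also more accurate than every iterate of standard ICP from the same fixed start $\theta_0\ne0$. This longer run still uses far fewer than $n^{5/3}$ pairings.

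A suitable start can be computed. By Proposition 1, the point of lowest energy in a sufficiently fine fixed grid of $\mathcal K$ has error at most $\delta$ with probability tending to one. Finding it takes $O(n)$ pairings.

## 5 Conclusion

For dense scans with equal Gaussian noise, solving the ICP problem exactly is not the most accurate way to use closest points. The averaged single-pair iteration achieves a better exponent, at a lower cost than standard ICP. This gives a theoretical counterpart to the observations of [11].

The results are asymptotic and concern untrimmed point-to-point ICP. They do not reproduce the experiment of [11], where only one cloud was noisy and standard ICP was subsampled. We do not claim that $4/15$ is optimal. Other criteria can reach $n^{-1/2}$, for example local alignment of centroids and principal axes when the covariance of $\mu$ has distinct eigenvalues. For standard ICP from one fixed start, Theorem 2 places the exponent between $1/6$ and $2/9$, and its exact value remains open.

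## A Proof of Proposition 1 and Fluctuation Bounds

### A.1 Notation

Put $h=n^{-1/3}$, $\Lambda=(\log n)^{2/3}$ and $\Omega=\{|x|\le\Lambda\}$. An event is *overwhelming* if its probability is $1-O(n^{-A})$ for every $A$. We write $Z\prec a$, or $Z=O_\prec(a)$, if for each $\varepsilon>0$ it is overwhelming that $|Z|\le n^\varepsilon a$ holds simultaneously for all values of the parameters. The same notation is used for deterministic $Z$. Let $U$ be a small closed ball around $0$ in the chart, with $T_\theta\in\mathcal K$ for $\theta\in U$.

The density $p(x)$ is a constant times $\exp(-|x|^2/2)\int\exp(x\cdot z-|z|^2/2)\,d\mu(z)$. Since $\mu$ has compact support,

$$\log p(x)=-|x|^2/2+O(1+|x|),\qquad\nabla\log p(x)=-x+O(1), \tag{3}$$

and all higher derivatives of $\log p$ are bounded. On compact subsets of $SE(3)$, the integrand of $F$ and each of its derivatives are therefore at most $C\exp(-|x|^2/6+C|x|)$. So $F$ is smooth, and the complement of $\Omega$ contributes less than any power of $1/n$.

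Define the local spacing $\ell(x)=\min\{1,(np(x))^{-1/3}\}$, which is at least $h$. For $x\in\Omega$ and $T\in\mathcal K$, (3) shows that $p(Tx)/p(x)$ and $\ell(Tx)/\ell(x)$ are $\exp(O(\Lambda))=n^{o(1)}$. Split $\Omega$ into $O(\log n)$ layers

$$A_r=\{x\in\Omega:\ r/2<\ell(x)\le r\},\qquad r\in[h,1]\text{ a power of }2 .$$

On $A_r$ we have $np\le8r^{-3}$, so $n\int_{A_r}p\prec r^{-3}$.

Let $d(z)=\min\{\operatorname{dist}(z,Y),3\Lambda\}$. Let $e(z)=z-y(z)$ if $d(z)<3\Lambda$, and $e(z)=0$ otherwise. We discard the points of $X$ outside $\Omega$ and set

$$E(T)=\frac12\sum_{x\in X}d(Tx)^2,\qquad\xi(\theta,x)=J_\theta(x)^Te(T_\theta x),\qquad\nabla E(\theta)=\sum_{x\in X}\xi(\theta,x).$$

On the overwhelming event that $X\subset\Omega$ and $Y\cap\Omega\ne\emptyset$, this changes neither the energy nor the updates on $\mathcal K$. The field $\nabla E$ is defined everywhere, and is almost everywhere the gradient of the Lipschitz function $E$. Finally, put $W=E-\mathbb EE$ and $\nabla W=\nabla E-\mathbb E\nabla E$.

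### A.2 Closest points of a Poisson process

Call $z$ *regular* if $\ell(z)\le\Lambda^{-2}$.

**Lemma 1** *Let $|z|,|z'|\le2\Lambda$, $\ell=\ell(z)$ and $m(z)=\frac12\mathbb Ed(z)^2$.*

*(i) For each $q$, we have $\|d(z)\|_q\le C_q\ell$ if $z$ is regular, and $\|d(z)\|_q\le3\Lambda^3\ell$ otherwise.*

*(ii) If $z$ is regular, then up to errors $O(\Lambda^2\ell^3)$,*

$$m=c_0(np)^{-2/3},\qquad\mathbb Ee=\nabla m=c_0\nabla(np)^{-2/3},\qquad\mathbb E\,ee^T=\tfrac23c_0(np)^{-2/3}I .$$

*(iii) $\mathbb P\big(e(z)-e(z')\ne z-z'\big)\prec\ell+|z-z'|/\ell$.*

*Proof* The claims for irregular $z$ are immediate, so let $z$ be regular. Put $V(u)=n\int_{B(z,u)}p$. Then $\mathbb P(d(z)>u)=\exp(-V(u))$ for $u<3\Lambda$. For $u\le3/\Lambda$, (3) gives $np=\ell^{-3}\exp(O(\Lambda u))$ on $B(z,u)$, hence

$$V(u)=\tfrac{4\pi}3(u/\ell)^3\exp(O(\Lambda u)).$$

Since $\Lambda\le\ell^{-1/2}$, we have $V(1/\Lambda)\ge c\ell^{-3/2}$. Distances between $1/\Lambda$ and $3\Lambda$ therefore contribute less than any power of $\ell$ to all the quantities considered. This gives (i).

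For (ii), note that $\nabla_zV=V\,(\nabla\log p(z)+O(u))$ and

$$m=\int_0^{3\Lambda}u\exp(-V)\,du,\qquad\nabla m=-\int_0^{3\Lambda}u\,\nabla_zV\exp(-V)\,du .$$

Substitute the expansion of $V$ and use $\int_0^\infty\frac{4\pi}3u^4\exp(-4\pi u^3/3)\,du=\frac23c_0$. The identity $\mathbb Ee=\nabla m$ follows by dominated convergence. For $0<|v|\le1/\Lambda$, the density of $e(z)$ at $v$ is $np(z-v)\exp(-V(|v|))$. It is isotropic up to a factor $1+O(\Lambda|v|)$, which gives the last formula.

For (iii), we may assume $|z-z'|\le\ell$ and discard the event $d(z)>1/\Lambda$. The two closest points can then differ only if a second point of $Y$ lies within $d(z)+2|z-z'|$ of $z$. Given $d(z)$, this has probability at most $C\ell^{-3}(d(z)+\ell)^2|z-z'|$. Now apply (i). □

**Lemma 2** *Let $\Pi$ be a Poisson process on $\Omega$, independent of $Y$, with intensity $\nu\le8r^{-3}$. Let $T,T'\in SE(3)$ and $D(x)=\max\{d(Tx),d(T'x)\}$. Let $f(x)$ be a bounded measurable function of $x$ and of the values of $d,e$ at $Tx,T'x$. Then $Z=\sum_{x\in\Pi}f(x)$ satisfies, for $q\ge2$,*

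$$\|Z-\mathbb EZ\|_q\le C_q\sum_{j\in\{2,q\}}\Big(\int\mathbb E\big|(1+D/r)^5f\big|^j\,\nu\,dx\Big)^{1/j}.$$

*Proof* For $k\ge1$ let $f_k=f\,1\{(k-1)r\le D<kr\}$. Tile space by cubes $Q$ of side $r$, and let $Z_{k,Q}$ be the sum of $f_k$ over $\Pi\cap Q$. It depends only on $\Pi\cap Q$ and on the part of $Y$ within distance $kr$ of $TQ\cup T'Q$. Each such neighbourhood meets at most $Ck^3$ others. The cubes can thus be divided into $Ck^3$ classes, within each of which the $Z_{k,Q}$ are independent.

The number $N$ of points of $\Pi$ in $Q$ has mean at most $8$. Hölder's inequality and the Mecke formula [16] give

$$\mathbb E|Z_{k,Q}|^j\le\mathbb E\big[(N+1)^{j-1}\big]\int_Q\mathbb E|f_k|^j\,\nu\,dx .$$

Rosenthal's inequality [21] states that independent centred variables satisfy $\|\sum Z_i\|_q\le C_q\sum_{j\in\{2,q\}}(\sum\mathbb E|Z_i|^j)^{1/j}$. Apply it in each class, use $|f_k|\le k^{-5}(1+D/r)^5|f|$, and sum over the classes and over $k$. □

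### A.3 The energy and its gradient

Let $\Sigma=\frac23c_0\int p^{1/3}J_0^TJ_0\,dx$, which is positive definite.

**Lemma 3** *For $T\in\mathcal K$, $\theta,\theta'\in U$ and $\rho=|\theta-\theta'|$,*

$$h\,\mathbb EE(T)-F(T)\prec h,\qquad h\,\nabla\mathbb EE(\theta)-\nabla F(\theta)\prec h, \tag{4}$$

$$W(T)\prec1,\qquad W(\theta)-W(\theta')\prec\rho^{1/2}, \tag{5}$$

$$h\nabla W(\theta)\prec h^{1/2},\qquad h\nabla W(\theta)-h\nabla W(\theta')\prec h+\rho^{1/2}, \tag{6}$$

$$h\sum_{x\in X}\xi(\theta,x)\xi(\theta,x)^T-\Sigma\prec|\theta|+h,\qquad\sum_{x\in X}|\xi(\theta,x)|^3\prec1. \tag{7}$$

*Proof* **Expectations.** Integrate Lemma 1(ii) at $z=Tx$ against $np(x)\,dx$. Where $Tx$ is regular, the errors sum to $O_\prec(\int_\Omega np\ell^3)\prec1$. Elsewhere $np(x)\prec1$ and $np(x)(np(Tx))^{-2/3}\prec1$, so the exact and the approximating integrals are both $O_\prec(1)$. This proves (4). It also proves the first bound of (7) for the expectation, because $\int p\,(p\circ T_\theta)^{-2/3}J_\theta^TJ_\theta$ is smooth in $\theta$. Lemma 1(i) gives $\mathbb E\sum|\xi|^3\prec1$.

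**Fixed parameters.** We apply Lemma 2 to $X\cap A_r$, where all moments of $D/r$ are $O_\prec(1)$. If $|f|\le\Lambda^{C}D^i$, every $L^q$ norm of the centred sum is $O_\prec(r^{i-3/2})$. The cases $i=1,2,3$ control $\nabla W$, $W$ and the sums in (7).

Let $W_r$ be the contribution of $A_r$ to $W$. The inequality

$$\tfrac12|d(Tx)^2-d(T'x)^2|\le D\min\{D,|Tx-T'x|\} \tag{8}$$

gives $\|W_r(\theta)-W_r(\theta')\|_q\prec r^{-1/2}\min\{r,\rho\}\le\rho^{1/2}$.

Next take $f=\xi(\theta,x)-\xi(\theta',x)$, and let $B$ be the event in Lemma 1(iii) for $z=T_\theta x$ and $z'=T_{\theta'}x$. Then $|f|\le C\Lambda D$ and $|f|\le C\Lambda^2(\rho+D1_B)$. Use the first bound if $\rho>r$. If $\rho\le r$, use the second bound and Hölder's inequality with an arbitrarily high moment of $D/r$. In both cases,

$$\mathbb E|(1+D/r)^5f|^2\prec r^3+r\rho .$$

The term $j=2$ in Lemma 2 is thus $O_\prec(1+\rho^{1/2}/h)$. For $q\ge3$, the term $j=q$ is $O_\prec(r^{1-3/q})\prec1$.

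Sum over the layers and apply Markov's inequality with large $q$. This gives (5)–(7) simultaneously on nets of mesh $n^{-10}$ and polynomial size.

**Uniformity.** It is overwhelming that both scans have at most $2n$ points. Then $W$ is $Cn\Lambda^2$-Lipschitz. This extends (5) from the net when $\rho\ge n^{-10}$, and implies its second bound directly for smaller $\rho$.

When $\theta$ is replaced by a nearest net point $\theta''$, each $T_\theta x$ moves by at most $n^{-9}$. Its closest point can change only if $T_{\theta''}x$ lies within $n^{-9}$ of the bisector plane of two points of $Y$. Given $Y$, the number of such $x$ is Poisson with mean at most $Cn^3\Lambda^2n^{-9}$. It is therefore $O_\prec(1)$ for all net points at once. Each such $x$ changes the sums in (6) and (7) by $O_\prec(1)$, and the other points together change them by $o(1)$. By (4), $\mathbb E\nabla E$ also changes by $O_\prec(1)$. This extends (6) and (7) to $U$. □

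*Proof of Proposition 1* Convergence follows from (4) and (5). Let $w=p^{1/3}/\int p^{1/3}$ and $\phi(u)=u^{-2}-1+2(u-1)$. Since $\int w\circ T=1$,

$$\frac{F(T)}{F(\mathrm{id})}-1=\int w\,\phi\Big(\frac{w\circ T}{w}\Big).$$

The function $\phi$ is positive on $(0,\infty)$ except for its zero at $1$. So the minimizers of $F$ are the $T$ with $p\circ T=p$. Gaussian convolution is injective and commutes with rigid motions. Such a $T$ therefore preserves $\mu$ and is the identity.

As $\phi'(1)=0$ and $\phi''(1)=6$,

$$v^THv=\tfrac23c_0\int p^{1/3}\,(\nabla\log p\cdot J_0v)^2 .$$

If this vanished for some $v\ne0$, then $p$ would be invariant under the rigid motions generated by the field $J_0v$. That has just been excluded. □

## B Proofs of Proposition 2 and Theorem 1

We create a barrier by adding a few points to one layer of $X$. We then show that the addition cannot be detected when the layer is chosen at random. The last step is the second moment method for mixtures of alternatives [13]; see also [6] for fluctuation lower bounds obtained by perturbing the law.

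*Proof of Proposition 2* Let $\mathcal S$ be the set of powers of $2$ in $[n^{-a},n^{-a}\log n]$, so that $|\mathcal S|\to\infty$. All estimates below are uniform in $s\in\mathcal S$. Put $B_s=\{T:\varrho(T,T^\circ)\le s\}$.

**Step 1: the layers.** Choose $\gamma>0$ with $0<a-2\gamma$ and $a+2\gamma<1/3$. Call $r$ *central* if $n^{-a-2\gamma}\le r\le n^{-a+2\gamma}$. For central $r$, (3) shows that $A_r=\{r^{-3}\le np<8r^{-3}\}$ lies at radius $R_r+O(1)$, where $R_r=\sqrt{2\log(nr^3)}\asymp L$. It also shows that $A_r$ meets every ray from the origin in an interval of length $\asymp1/L$. Hence $|A_r|\asymp L$, and $|Tx-T'x|\le C\varrho(T,T')$ on $A_r$.

Suppose that $\varrho(T,T^\circ)=s$, and write $v(x)=Tx-T^\circ x=v_0+V_0x$. Then $|v_0|+L\|V_0\|\asymp s$. The mean of $|v|^2$ on the sphere of radius $R_s$ is $|v_0|^2+R_s^2\|V_0\|_F^2/3\asymp s^2$. A radial move of size $O(1)$ changes $v$ by $O(s/L)$, so the mean of $|v|^2$ on $A_s$ is also $\asymp s^2$. Since $|v|\le Cs$ there,

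$$|v(x)|\ge cs\ \text{ on a subset of }A_s\text{ of volume at least }cL. \tag{9}$$

**Step 2: the oscillation of $E$.** We claim that

$$\mathbb E\sup_{T\in B_s}|E(T)-E(T^\circ)|\le C\sqrt{Ls}. \tag{10}$$

By (4) and $\nabla F(0)=0$, the variation of $\mathbb EE$ on $B_s$ is $O_\prec\big(s+sn^{1/3}(n^{-b}+s)\big)$. This is $o(\sqrt s)$ because $b>1/3-a/2$ and $a>2/9$.

Let $T,T'\in B_s$ and $\varrho=\varrho(T,T')$. If $r$ is central and $x\in A_r$, then $Tx$ and $T'x$ are within $CL(n^{-b}+s)$ of $x$. They are thus regular, with spacing $\asymp r$, and the moments of $D/r$ are bounded by constants. Lemma 2 and (8) give

$$\|W_r(T)-W_r(T')\|_q\le C\sqrt L\,r^{-1/2}\min\{r,\varrho\}\le C\sqrt{Ls}\,\Big(\frac\varrho s\Big)^{1/4}\min\Big\{\frac rs,\frac sr\Big\}^{1/4}.$$

For the other $r$, the same bound holds with an extra factor $n^{o(1)}$, and $\min\{r/s,s/r\}\le n^{-\gamma}$. Summing over $r$ yields

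$$\|W(T)-W(T')\|_q\le C\sqrt{Ls}\,(\varrho/s)^{1/4}.$$

In terms of the translation and rotation parts of $(T^\circ)^{-1}T$, the metric $\varrho$ is comparable to $|t-t'|+L\|R-R'\|$. So $B_s$ has a $2^{-i}s$-net of at most $C2^{6i}$ points. Join each point of this net to a nearest point of the preceding net. The largest increment of $W$ along these links has expectation at most $C\sqrt{Ls}\,2^{6i/q-i/4}$. For $q=32$ these bounds are summable, which proves (10).

**Step 3: adding points.** Fix $M\ge1$; the constants $c,C$ below do not depend on it. Let $\Pi$ be an independent Poisson process on $A_s$ with constant intensity $\lambda=Ms^{-3/2}L^{-1/2}$. Put

$$\psi(x)=\begin{cases}1\{d(T^\circ x)\le s\}&\text{for the sign }+,\\ 1\{d(T^\circ x)>s\}&\text{for the sign }-,\end{cases}$$

and $X_s=X\cup\{x\in\Pi:\psi(x)=1\}$. Replacing $X$ by $X_s$ adds to $E(T)-E(T^\circ)$ the amount

$$Z(T)=\frac12\sum_{x\in\Pi}\psi(x)\big(d(Tx)^2-d(T^\circ x)^2\big).$$

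To evaluate its mean, let $D_u$ be the distance from $u$ to a homogeneous Poisson process of intensity $\nu$. Define

$$\Phi(\nu,u)=\mathbb E\big[1\{D_0\le1\}(D_u^2-D_0^2)\big].$$

By reflection, the pair $(D_0,D_u)$ is exchangeable. The contribution of $\{D_0\le1,D_u\le1\}$ therefore cancels, and

$$\Phi(\nu,u)=\mathbb E\big[1\{D_0\le1<D_u\}(D_u^2-D_0^2)\big].$$

This function is continuous, nonnegative, and positive for $u\ne0$. Using $1\{D_0>1\}$ in the definition gives $-\Phi$, because $\mathbb ED_u^2=\mathbb ED_0^2$.

For $x\in A_s$, put $\nu(x)=s^3np(x)\in[1,8]$. By (3), the process $(Y-T^\circ x)/s$ has intensity $\nu(x)(1+o(1))$ on any fixed ball. On that ball it is thus within $o(1)$ of the homogeneous process in total variation. Lemma 1(i) provides uniform integrability. Uniformly in $x\in A_s$ and $T\in B_s$, we obtain

$$\mathbb E\big[\psi(x)(d(Tx)^2-d(T^\circ x)^2)\big]=s^2\big(\pm\Phi(\nu(x),v(x)/s)+o(1)\big).$$

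Together with (9), this shows that

$$\pm\mathbb EZ(T)\ge c\lambda Ls^2=cM\sqrt{Ls}\quad\text{whenever }\varrho(T,T^\circ)=s .$$

Lemma 2 with $r=s$, followed by the Lipschitz and net argument used for (5), gives $Z(T)-\mathbb EZ(T)\prec\lambda^{1/2}s^2\prec s^{5/4}$ uniformly on $B_s$. Now apply Markov's inequality to (10). The scans $(X_s,Y)$ satisfy (2) at scale $s$ with probability at least $1-C/M-o(1)$.

**Step 4: removing the added points.** Given $Y$, the process $X_s$ is Poisson with intensity $np+\lambda\psi1_{A_s}$. Its density with respect to the law of $X$ is

$$\mathcal D_s=\exp\Big(-\lambda\int_{A_s}\psi\Big)\prod_{x\in X\cap A_s}\Big(1+\frac{\lambda\psi(x)}{np(x)}\Big).$$

The generating functional of the Poisson process gives $\mathbb E[\mathcal D_s\mid Y]=1$ and

$$\mathbb E[\mathcal D_s^2\mid Y]=\exp\int_{A_s}\frac{\lambda^2\psi}{np}\le\exp(\lambda^2s^3|A_s|)\le\exp(CM^2).$$

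The layers are disjoint, so the $\mathcal D_s$ are independent given $Y$. Their average $\bar{\mathcal D}$ over $\mathcal S$ thus satisfies $\mathbb E(\bar{\mathcal D}-1)^2\le\exp(CM^2)/|\mathcal S|\to0$.

Let $\mathcal N$ be the event that (2) fails for every $s\in\mathcal S$. Step 3 gives $\mathbb E[\mathcal D_s1_{\mathcal N}]\le C/M+o(1)$ for each $s$. Hence

$$\mathbb P(\mathcal N)\le\mathbb E[\bar{\mathcal D}1_{\mathcal N}]+\mathbb E|\bar{\mathcal D}-1|\le C/M+o(1).$$

Let $n\to\infty$ and then $M\to\infty$. □

*Proof of Theorem 1* We may take $\varepsilon$ small. By Proposition 1, all minimizers tend to the identity in probability. By (4), (5) and the positivity of $H$, it is overwhelming that

$$E(\theta)-E(0)\ge cn^{1/3}|\theta|^2-n^{\varepsilon/8}|\theta|^{1/2} \tag{11}$$

throughout a fixed neighbourhood of $0$. This gives the upper bound.

Apply Proposition 2 with $\theta^\circ=0$, $a=2/9+\varepsilon/4$ and the sign $-$. With probability tending to one, there is $s\in[n^{-a},n^{-a}\log n]$ such that

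$$E(T)\le E(0)-n^{-a/2}\quad\text{whenever }\varrho(T,\mathrm{id})=s. \tag{12}$$

On the other hand, (11) gives

$$E(\theta)\ge E(0)-\tfrac12n^{-a/2}\quad\text{whenever }|\theta|\le n^{-2/9-\varepsilon}. \tag{13}$$

No such $\theta$ can be a minimizer. □

## C Proof of Theorem 2

*Proof* We may take $\varepsilon$ small. By Lemma 3, with probability tending to one we have $E\le C/h$ and $|\nabla E|\le C/h$ on $U$, and

$$h\nabla E(\theta)=H\theta+O(|\theta|^2)+O(\kappa),\qquad\kappa=n^{-1/6+\varepsilon/2}. \tag{14}$$

We also use the law of large numbers for the sums of $1$, $x$ and $xx^T$ over $X$.

**One iteration.** Let $\theta\in\frac12U$, and let $T^+$ minimize $S(T)=\frac12\sum_x|Tx-y(T_\theta x)|^2$. Since $S(T^+)\le S(T_\theta)=E(\theta)\le Cnh^2$, we have

$$\sum_x|T^+x-T_\theta x|^2\le Cnh^2 .$$

The covariance of $p$ is nondegenerate, so $T^+=T_{\theta^+}$ with $|\theta^+-\theta|\le Ch$.

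On the segment from $\theta$ to $\theta^+$ we have $S\le Cnh^2$. The Hessian of $S$ in the chart is $\sum J^TJ$ plus a term linear in the residuals, which is $O(nh)$ by the Cauchy–Schwarz inequality. The Hessian therefore equals $n(G+O(|\theta|)+o(1))$, where $G=\int p\,J_0^TJ_0$ is positive definite. Since $\nabla S(\theta)=\nabla E(\theta)$ and $\nabla S(\theta^+)=0$,

$$\theta^+=\theta-h^2\big(G+O(|\theta|)+o(1)\big)^{-1}h\nabla E(\theta). \tag{15}$$

**Part (a).** The matrix $G^{-1}H$ is self-adjoint and positive definite for the inner product given by $G$. For $|\theta|_G$ below a small constant, (14) and (15) give

$$(1-Ch^2)|\theta|_G-Ch^2\kappa\le|\theta^+|_G\le(1-ch^2)|\theta|_G+Ch^2\kappa .$$

A small fixed $G$-ball is thus invariant for large $n$. Choose $\delta$ so that this ball contains $\{|\theta|\le\delta\}$, and iterate.

**Parts (b) and (c).** Join consecutive iterates by segments. By (15) these have length at most $Ch^2$, so $E$ varies by at most $Ch$ along each. The sequence $E(\theta_k)$ is nonincreasing. Along the polygonal path, $E$ therefore never exceeds an earlier value by more than $Ch$. Note that $h=o(n^{-a/2})$ for $a<1/3$.

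For (b), apply Proposition 2 with $\theta^\circ=\theta_0$, $b=1/6+\varepsilon$, $a=1/3-\varepsilon/2$ and the sign $+$. The path cannot reach the sphere in (2). By (1), $|\theta_k-\theta_0|\le Cn^{-a}\log n\le n^{-1/3+\varepsilon}$.

For (c), consider the sphere in (12). By (1), $\theta_0$ lies outside it and the ball $\{|\theta|\le n^{-2/9-\varepsilon}\}$ lies inside it. After crossing the sphere, the path has energy at most $E(0)-n^{-a/2}+Ch$. By (13) it cannot enter the ball. □

## D Proof of Theorem 3

The rough part of the drift is only bounded by $n^{-1/6}$, which is far larger than the claimed error. We remove it by a change of variables in the manner of Zvonkin [24]. We also use Freedman's inequality [9]: a real martingale started at zero, with increments bounded by $B$ and total conditional variance at most $V$, exceeds $u$ in absolute value with probability at most $2\exp(-u^2/(2V+2Bu))$.

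*Proof* Let $N$ be the number of points of $X$. Put $\tau=\eta/(Nh)$, so that $\tau\asymp\eta h^2$ with overwhelming probability. Write $g=h\nabla W$ and $\Delta_j=\theta_{j+1}-\theta_j$. Let $\mathbb E_j$ be the expectation given the scans and $\theta_0,\dots,\theta_j$. While $\theta_j\in U$, Lemma 3 gives

$$\mathbb E_j\Delta_j=-\tau\big(H\theta_j+g(\theta_j)+O(|\theta_j|^2)+O_\prec(h)\big), \tag{16}$$

$$\mathbb E_j\Delta_j\Delta_j^T=\tau\eta\big(\Sigma+O_\prec(|\theta_j|+h)\big),\qquad\mathbb E_j|\Delta_j|^3\prec\tau\eta^2h,\qquad\Delta_j\prec\eta. \tag{17}$$

The exceptional events in these bounds depend only on the scans. We apply Freedman's inequality conditionally on scans outside those events. Recall that $h\le C\eta$.

**Step 1: confinement.** Let $\zeta_j=\Delta_j-\mathbb E_j\Delta_j$ before the first exit from $\frac12U$, and $\zeta_j=0$ from then on. Put

$$Z_j=\sum_{i<j}(I-\tau H)^{j-1-i}\zeta_i .$$

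For fixed $j$, the summands are martingale differences of size $O_\prec(\eta)$, with total conditional variance $O_\prec(\eta)$. Freedman's inequality and a union bound give $Z_j\prec\sqrt\eta$ for all $j\le2k$.

Let $v_j=\theta_j-Z_j$ and $0<\varepsilon<\beta/2$. By (6), $g\prec\sqrt\eta$. Before the exit, (16) therefore gives

$$|v_{j+1}|\le(1-2c\tau)|v_j|+C\tau|v_j|^2+\tau n^\varepsilon\sqrt\eta$$

with overwhelming probability. Choose $\delta$ such that $C\delta\le c$ and $\frac12U$ contains the ball of radius $2\delta$. By induction, $|v_j|\le\delta$, no exit occurs up to time $2k$, and

$$|v_j|\le\delta\exp(-c\tau j)+n^\varepsilon\sqrt\eta/c .$$

Since $\tau k\ge c\log^2n$ and $\varepsilon$ is arbitrarily small,

$$\theta_j\prec\sqrt\eta\qquad(k\le j\le2k). \tag{18}$$

**Step 2: a corrector.** Let $\chi$ be a smooth cutoff supported inside $U$ and equal to $1$ near $\frac12U$. Replace $g$ by $\chi g+hW\nabla\chi$, which leaves it unchanged on $\frac12U$. The new $g$ is the weak gradient of $h\chi W$ on $\mathbb R^6$. By (5) and (6), over any distance $\rho$ the increments of $h\chi W$ are $O_\prec(h\rho^{1/2})$, and those of $g$ are $O_\prec(h+\rho^{1/2})$.

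Let $P_t$ be convolution with $N(0,t\Sigma)$. Then $\partial_tP_t=\mathcal AP_t$, where $\mathcal A=\frac12\sum_{i,l}\Sigma_{il}\partial_i\partial_l$. Derivatives of the Gaussian kernel have integral zero. For $t\ge h^4$, the two increment bounds thus give, in the supremum norm,

$$\nabla^iP_tg\prec h\,t^{-1/4-i/2}\ \ (i\ge0),\qquad\nabla^iP_tg\prec t^{1/4-i/2}\ \ (i\ge1),\qquad P_{h^4}g-g\prec h. \tag{19}$$

Define the smooth vector field

$$u=\frac1\eta\int_{h^4}^{\eta}P_tg\,dt .$$

For $\nabla u$ we integrate the first bound in (19), and for $\nabla^3u$ the second. For $\nabla^2u$ we use the second bound below $t=h^2$ and the first above it. This yields

$$\nabla u\prec h\eta^{-3/4},\qquad\nabla^2u\prec\frac{h^{1/2}}\eta,\qquad\nabla^3u\prec\frac1{\eta h}. \tag{20}$$

Moreover,

$$\eta\mathcal Au=P_\eta g-P_{h^4}g=-g+O_\prec(h\eta^{-1/4}). \tag{21}$$

**Step 3: averaging.** Let $k\le j<2k$. Expand $u$ to second order at $\theta_j$, and use (16)–(18) and (20):

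$$\frac1\tau\,\mathbb E_j\big[u(\theta_{j+1})-u(\theta_j)\big]=\eta\mathcal Au(\theta_j)+O_\prec\Big(\sqrt\eta\cdot h\eta^{-3/4}+\eta^{3/2}\cdot\frac{h^{1/2}}\eta+\eta^2h\cdot\frac1{\eta h}\Big).$$

The three errors come from the drift, the deviation of the second moment from $\Sigma$, and the Taylor remainder. Their sum is $O_\prec(\omega)$, where $\omega=\eta+h\eta^{-1/4}$.

Put $\Psi(\theta)=\theta-u(\theta)$. By (16) and (21), the rough term $g$ cancels:

$$\mathbb E_j\big[\Psi(\theta_{j+1})-\Psi(\theta_j)\big]=-\tau H\theta_j+O_\prec(\tau\omega).$$

Summing over $k\le j<2k$ gives

$$\tau k\,H\bar\theta_k=\Psi(\theta_k)-\Psi(\theta_{2k})+\mathcal M+O_\prec(\tau k\omega),$$

where $\mathcal M$ is the sum of the centred increments of $\Psi(\theta_j)$, stopped at the exit from $\frac12U$.

By (20), the Lipschitz constant of $\Psi$ is $O_\prec(1)$. The boundary term is therefore $O_\prec(\sqrt\eta)$ by (18). Freedman's inequality and (17) give $\mathcal M\prec\sqrt{k\tau\eta}+\eta$. Since $H$ is invertible and $k\tau\ge1$,

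$$\bar\theta_k\prec\omega+\sqrt{\frac\eta{k\tau}}\asymp\eta+n^{-1/3}\eta^{-1/4}+n^{1/3}k^{-1/2}.\qquad□$$
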